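# How Much of the Replay Buffer Must the LLM See? A Sharp Threshold for Refining World Models from Short Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns its world model as code must make one program agree with a long replay buffer, yet each request to the LLM shows only a few transitions. We ask how many it has to show. Suppose that, with probability at least $p$, a reply fits the prompt and lies in an unknown class of logical dimensionality $K$, and that replies are adversarial in every other respect. We prove that the answer is $K/p$. For fixed $p$ and $\varepsilon$, prompts of $(1+\varepsilon)K/p$ transitions suffice to fit a buffer of size $n$ in $O(K\log n)$ expected calls. With $(1-\varepsilon)K/p$ transitions, every agent needs $e^{\Omega(K)}$ calls in the worst case. For $p=1$ the threshold is exactly $K$ for every class, whereas Clarkson's sampling method uses prompts of order $K^2$. We also find the optimal number of calls for $p=1$, up to constant factors: at every prompt size when the buffer grows, and from size $2K$ upward when it is fixed.

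## 1 Introduction

Imagine reporting bugs to a capable programmer who remembers nothing and reads only five test cases at a time. Whatever you send gets fixed, and whatever you leave out may break. You own a million tests and can run them all, but you do not know which ones matter. Which five should you send next, and when is five enough?

WorldCoder [1] faces this problem whenever it updates its world model. Its data-fitting constraint, $\phi_1$, covers the entire replay buffer. Its first prompt contains seven transitions, and its repair prompts contain one failed transition and a few passed ones. Tang, Key and Ellis analyze the agent on the assumption that the constraint gets satisfied. We study what it takes to satisfy it through such short prompts.

The answer depends on a quantity that they introduced for counting environment actions: the *logical dimensionality* $K$ of the model class. Every buffer contains at most $K$ transitions that force a model in the class to fit all the others. However, the class is implicit in the LLM, so the agent cannot compute those transitions. It cannot reliably test for them either. A program may pass an omitted transition on a hundred calls and fail it on the next.

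We show that the agent does not need to identify them. It can evict a *random* example from the prompt, keep evicted examples on a stack, and always bring back the *most recently evicted* example that the current program fails. Table 1 compares this rule with the alternatives.

| Prompting rule | Examples per prompt | Expected calls |
|---|---|---|
| One failure plus random passes | $w$ | at least $(n/w)^{K-1}$ |
| Keep all counterexamples, chosen by a random order | grows with $n$ | $O(K\log(n/K))$ |
| Clarkson's reweighting [2, 3] | $\Theta(K^2)$ | $O(K\log n)$ |
| **Ours** | $2K$ | $O(K\log(n/K))$, optimal |
| **Ours** | $K$ | $O(K^2\log(n/K))$ |
| Any rule | $K-1$ | may never finish |

*Table 1: Worst-case cost of fitting a buffer of $n\gg K$ transitions, when every reply lies in the class and fits its prompt.*

Our contributions are:

1. A prompting rule that works at the smallest possible prompt size. It needs no knowledge of the class, and it tolerates replies from outside the class without detecting them.
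2. A sharp threshold. Refinement is efficient when prompt size times reliability exceeds $K$, and exponentially slow in the worst case when that product is a constant fraction below $K$.
3. Matching lower bounds on the number of calls, for both growing and fixed buffers.

## 2 Methods

### 2.1 Problem statement and core representations

Let $\mathcal X$ be the set of transitions that a deterministic environment can produce. We call them *examples*. A program $m$ *fits* an example if it predicts it correctly, and *fails* it otherwise. Write $\mathrm{fail}(m)\subseteq\mathcal X$ for the examples it fails. A class $\mathcal M$ of programs is fixed in advance, contains a program that fails nothing, and is unknown to the agent.

**Definition 2.1** (after [1]). A set $S\subseteq \mathcal X$ is **independent** if each $d\in S$ has a *witness* $m\in\mathcal M$ with $\mathrm{fail}(m)\cap S=\{d\}$. The **logical dimensionality** $K$ is the largest size of an independent set. We assume $1\le K<\infty$.

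The definition in [1] also admits datasets containing false transitions. That can only increase $K$, so our upper bounds hold for it too. For $K\geq2$, the hard instances we construct have dimension at most $K$ under both definitions (Lemma B.1).

**Definition 2.2** [4, 5]. The **eluder dimension** $E$ is the greatest length of a sequence $d_1,d_2,\ldots$ in $\mathcal X$ such that, for each $i$, some $m_i\in\mathcal M$ fits $d_1,\dots,d_{i-1}$ and fails $d_i$.

The two can be far apart. Suppose each of $k$ actions succeeds when a numeric attribute exceeds that action's unknown threshold. An independent set contains at most one success and one failure per action, so $K\le 2k$. The eluder dimension grows with the range of the attribute.

**The synthesizer.** A *call* sends at most $w$ examples from the buffer and receives a program. We call $w$ the *window*.

**Definition 2.3.** A call is **good** if its reply belongs to $\mathcal M$ and fits the prompt. A synthesizer is **$p$-reliable** if every call is good with probability at least $p$, conditional on the prompt and the entire past.

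Nothing else is assumed. A good reply may be the least helpful one available. Any other reply is arbitrary, and may simply memorize the prompt. The agent can include further text, such as its previous program, but that text carries no guarantee.

**The agent's task.** The agent can run any reply on the whole buffer for free. It must obtain a reply that fits the buffer, and its cost is the number of calls $N$. We consider two settings.

- A *fixed buffer* of $n$ examples is given at the start.
- A *growing buffer* receives examples one at a time, in an order that may be adversarial and adaptive. The agent must hold a fitting reply before each new arrival.

### 2.2 Overall architecture

Algorithm 1 manages *items*, which are disjoint sets of examples. The subroutine $\mathrm{Admit}(m)$ creates a new item from buffered examples that $m$ fails. Except in Theorem 3.3, each item is a single example and the number of slots is $v=w$. In that case the algorithm needs neither $K$ nor $p$.

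```
Algorithm 1  Refinement with a stack and random eviction
Hyperparameter: v, the number of slots in the prompt

P ← ∅;  Σ ← empty stack
loop
    m ← Synthesize(all examples in P)
    if m fails an item of P:
        continue                             ▷ discard the reply
    if m fails an item of Σ:
        x ← the topmost such item; delete x from Σ
    else:                                    ▷ the call is "clean"
        while m fits the buffer: act with m  ▷ fixed buffer: return m
        x ← Admit(m)
    if |P| = v:
        move a uniformly random item of P to the top of Σ
    P ← P ∪ {x}
```

### 2.3 Understanding random eviction

A call is *clean* if its reply fits every item admitted so far. With an unlimited window, every good call would be clean. The next theorem bounds the extra cost of a short window.

**Theorem 2.4.** *Run Algorithm 1, with any choice of Admit, against a $p$-reliable synthesizer. Let $C$ be the number of calls that are both good and clean. If $p(v+1)>K$, then*
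$$\mathbb E[N]\le\frac{v}{p(v+1)-K}\,\mathbb E[C].$$

Intuitively, at most $K$ of the $v+1$ items competing for the prompt are not implied by the others. A random eviction therefore often removes an implied item. The items that imply it may be evicted later, but they will land *above* it on the stack. Any model of the class that fails it also fails one of them, so no good call ever brings it back. The agent makes permanent progress without knowing when it has done so. Appendix A gives the proof.

## 3 Theoretical Results

Upper bounds are proved in Appendix A and lower bounds in Appendix B. An *instance* consists of a class, a buffer and a synthesizer. The lower bounds in Theorems 3.1–3.3 apply to randomized agents with unlimited computation.

**The threshold.** For a fixed buffer, shuffle the examples once, and let $\mathrm{Admit}(m)$ return the first example that $m$ fails.

**Theorem 3.1.**

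*(a) If $p(w+1)>K$, Algorithm 1 fits any fixed buffer of $n\ge K$ examples with*
$$\mathbb E[N]\le\frac{w}{p(w+1)-K}\Big(1+K\ln\frac{en}{K}\Big).$$

*(b) If $w<K$, then every class of logical dimensionality $K$ has a buffer and a $1$-reliable synthesizer on which no agent ever finishes.*

*(c) If $pw\le(1-\varepsilon)K$ with $0<\varepsilon<1$, then for every agent there is a $p$-reliable instance, of dimension $K$ and with at most $K/p$ examples, on which*
$$\mathbb E[N]\ge\tfrac14\exp(\varepsilon^3K/16).$$

For $p=1$, parts (a) and (b) characterize logical dimensionality. For every class, it is the smallest window with which refinement can be guaranteed to finish on all buffers. Moreover, that window already permits polynomially many calls.

When $pw\ge(1+\varepsilon)K$, the leading factor in (a) is at most $(1+1/\varepsilon)/p$. Part (c) shows that a shorter window cannot be offset by a moderate number of retries. A synthesizer that is half as reliable needs prompts twice as long. In the hard instance every reply fits its prompt, so testing against the prompt cannot expose the bad replies.

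**Growing buffers.** This is the setting of WorldCoder's main loop. Here Admit may return any failed example.

**Theorem 3.2.** *Suppose $E$ is finite.*

*(a) If $p(w+1)>K$, then over its entire lifetime Algorithm 1 satisfies*
$$\mathbb E[N]\le\frac{w}{p(w+1)-K}\,(E+1).$$

*(b) For every class, $E/p$ expected calls can be forced on any agent, even one with an unlimited window.*

*(c) Let $p=1$, $w\ge K$ and $E\ge 2K$. For every agent there is an instance, with logical dimensionality at most $K$ and eluder dimension at most $E$, on which*
$$\mathbb E[N]\ge\frac14\cdot\frac{w}{w-K+1}\,(E-2K).$$

Thus $K$ determines how long the prompts must be, and $E$ determines how many are needed. A window of $2K/p$ is within a factor of about two of an unlimited window in the worst case. For $p=1$ and $E\gg K$, Algorithm 1 is within a factor of about four of optimal at *every* feasible window size.

**Fixed buffers with longer windows.** When all the data is available at once, a longer window helps, but only logarithmically.

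**Theorem 3.3.** *Let $p=1$, $w\ge2K$ and $n\ge16w$, with $K$ known to the agent. The optimal worst-case expected number of calls is*
$$\Theta\!\left(\frac{K\log(n/K)}{\log(w/K)}\right).$$

**Simpler rules.** Suppose the passed examples in a WorldCoder-style prompt are drawn uniformly. Even with a $1$-reliable synthesizer, that rule can need $(n/w)^{K-1}$ expected calls, whichever earlier program it chooses to refine. Every deterministic agent can be made to use $n/w$ calls, already for $K=1$. Appendix B.4 proves both claims.

**Including optimism.** WorldCoder's second constraint, $\phi_2$, requires a plan to the goal from each recorded start. Its episodes end at the goal, so for a finished episode $\phi_2$ follows from $\phi_1$: the recorded trajectory is such a plan.

For the current episode, attach its start and goal to every prompt. Discard replies that violate this constraint, and require good replies to satisfy it. If a new episode invalidates the current program, call again with the same $P$.

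The proof of Theorem 2.4 is unchanged. A program is now abandoned only at a counterexample or at the start of an episode, so $C\le E+J$ over $J$ episodes. With $w\ge2K/p$, the agent maintains both constraints using at most $2(E+J)/p$ expected calls.

## 4 Related Work

**Solving large problems through small ones.** The closest prior work is Clarkson's algorithm [2] and its extension to violator spaces [6, 3]. In combinatorial dimension $d$, it uses $O(d\log n)$ expected calls on $O(d^2)$ constraints, or $d+1$ calls on an expected $O(d\sqrt n)$ constraints [3, Theorems 3.12 and 3.6]. The reweighting analysis carries over to our setting with $d=K$ and $p=1$. We know of no earlier method that achieves polynomially many calls here with a smaller window independent of $n$.

We reduce that window from order $K^2$ to exactly $K$, and allow unreliable replies. This does not improve linear programming, where logical dimensionality can greatly exceed combinatorial dimension. Our bounds on $C$ for fixed buffers use standard backwards analysis [7, 8], and admitting several failures at once follows Clarkson.

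**Paging.** The ratio $w/(w-K+1)$ also appears in Sleator and Tarjan's comparison of caches of different sizes [9], and random eviction is a classical paging rule [10]. Welzl [11] uses move-to-front as a heuristic for geometric constraints. In paging, the request sequence is given. Here the agent chooses which failure to treat as the request, and the set of examples worth keeping is hidden and changes over time.

**Dimensions of model classes.** Our $K$ is the star number of Hanneke and Yang [12], centered at the true model. The existence of $K$ examples that imply a whole buffer is their version-space compression bound. Li et al. [5] compare the star number with the eluder dimension. We supply a way to exploit such compression through an adversarial black box.

**Learning through oracles.** Attias, Hanneke and Ramaswami [13] count oracle calls for an unknown class, with no limit on the size of a call. They also obtain an exponential benefit from randomization for thresholds in an unknown order. Space-bounded learning [14] limits the number of examples stored by a learner that knows its class. We limit the number shown to the oracle.

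**Counterexample-guided synthesis.** The usual loop accumulates its counterexamples [15, 16]. Jha and Seshia [17] study which languages finite-memory variants can identify. For LLMs, REx [18] chooses which program to refine, and Liu et al. [19] study counterexample feedback experimentally. Our results concern which examples accompany each request.

## 5 Limitations and Open Directions

Our results are worst-case theorems, and we report no experiments. Python as a whole has infinite logical dimensionality. The guarantees apply when an LLM consistently places probability $p$ on some class of small dimension, and whether current LLMs do so is an empirical question. An LLM that edits its previous program may also preserve more behavior than our adversary does. It could then succeed below the threshold.

Two quantitative questions remain. For fixed buffers with $p=1$ and $K\le w<2K$, our bounds on calls differ by a factor of order $w/(w-K+1)$. In particular, at $w=K$ we do not know whether $K\log(n/K)$ or $K^2\log(n/K)$ is closer to the truth. For $p<1$, we locate the threshold only up to a factor $1+o(1)$, and do not determine the cost within that range.

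## A Theoretical analysis of Algorithm 1

In a collection $Q$ of items, call $y$ **essential** if some $m\in\mathcal M$ fails $y$ and fits every other item of $Q$. We use the same term for sets of single examples.

**Observation.** *Every collection has at most $K$ essential items.*

For each essential $y$, choose such a model and an example in $y$ that it fails. That model fits all the other chosen examples. The chosen examples therefore form an independent set.

### A.1 Proof of Theorem 2.4

Consider the state between iterations. For an item $y$ on the stack, let $A(y)$ consist of the items in $P$ and the items above $y$. Call $y$ **live** if some $m\in\mathcal M$ fits $A(y)$ and fails $y$. A *live push* is an eviction whose item is live at the end of that iteration.

**Lemma A.1.** *At any time, the number of good calls that were not clean is at most the number of live pushes.*

*Proof.* An iteration that changes the state moves an item $x$ into $P$, and may move one item from $P$ to the top of the stack. For every $y$ that stays on the stack, this replaces $A(y)$ by $A(y)\cup\{x\}$. So $A(y)$ only grows during a stay on the stack. An item that is live at any point of its stay was therefore live when pushed.

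A good call that is not clean removes the topmost item that its reply fails. The reply belongs to $\mathcal M$, fits $P$, and fits everything above that item. Hence the item is live. Charge the call to the push that began this stay. No push is charged twice. ∎

Let $G_t$ indicate that call $t$ takes place and is good.

**Lemma A.2.** *Suppose call $t$ takes place. Conditional on everything before the eviction step, iteration $t$ makes a live push with probability at most $(K-G_t)/v$.*

*Proof.* If there is no eviction, the claim holds because $K\ge1$. Otherwise let $Q=P\cup\{x\}$, taken before the eviction. The evicted item $y$ ends the iteration with $A(y)=Q\setminus\{y\}$, so it is live exactly when it is essential in $Q$.

There are at most $K$ essential items. If the call is good, its reply shows that $x$ is one of them. Thus at most $K-G_t$ of the $v$ items in $P$ are essential, and $y$ is uniform on $P$. ∎

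Fix an integer $\tau$, and put $N_\tau=\min(N,\tau)$ and $G=\sum_{t\le\tau}G_t$. The two lemmas give
$$\mathbb E[G]\le\mathbb E[C]+\frac{K\,\mathbb E[N_\tau]-\mathbb E[G]}{v}.$$
Whether call $t$ takes place is determined before its reply, so reliability gives $\mathbb E[G]\ge p\,\mathbb E[N_\tau]$. Therefore
$$\big(p(v+1)-K\big)\,\mathbb E[N_\tau]\le v\,\mathbb E[C].$$
Let $\tau\to\infty$. ∎

### A.2 Proof of Theorem 3.1(a)

Call the $i$th shuffled example a *record* if it is essential among the first $i$. Given the set of the first $i$ examples, the last of them is uniform on that set. By the Observation, it is a record with probability at most $\min(1,K/i)$. The expected number of records is therefore at most $K+K\ln(n/K)$.

A good clean call either finishes or admits the first example that its reply fails. That example is a record. It has not been admitted before, because the call is clean. Hence $\mathbb E[C]\le1+K\ln(en/K)$, and Theorem 2.4 applies. ∎

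The records depend only on the class and the shuffle, so the synthesizer may even know the shuffle.

### A.3 Proof of Theorem 3.2(a)

Every good clean call, except possibly the last, admits an example. Its reply belongs to $\mathcal M$, fails that example, and fits all examples admitted earlier. These examples form a sequence as in Definition 2.2. Hence $C\le E+1$, and Theorem 2.4 applies. ∎

### A.4 Upper bound in Theorem 3.3

For $2K\le w<4K$, use Theorem 3.1(a). Otherwise take $v=2K$ slots and items of at most $g=\lfloor w/(2K)\rfloor\ge2$ examples. Shuffle the buffer and set $\ell=\lceil\log_g(n/K)\rceil$. Let $Z_0=\varnothing$, and for $1\le i\le\ell$ let $Z_i$ consist of the first $\min(n,Kg^i)$ examples.

$\mathrm{Admit}(m)$ finds the least $i$ for which $\mathrm{fail}(m)\cap Z_i$ is nonempty. It returns $g$ examples from that set, or the whole set if it is smaller. We call $i$ the *level* of the item. Items are disjoint because they are admitted only on clean calls. We count two kinds of items at level $i$.

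*Items smaller than $g$.* Each equals $\mathrm{fail}(m)\cap Z_i$ for some $m\in\mathcal M$. They are disjoint, so choosing one example from each gives an independent set. There are at most $K$ of them.

*Items of size $g$.* These are disjoint subsets of
$$W_i=\{d\in Z_i\setminus Z_{i-1}: d\text{ is essential in }Z_{i-1}\cup\{d\}\}.$$
We have $|W_1|\le Kg$. For $i\ge2$, the symmetry used in A.2 shows that each position of $Z_i\setminus Z_{i-1}$ contributes to $W_i$ with probability at most $K/(|Z_{i-1}|+1)$. Thus $\mathbb E|W_i|\le Kg$, and there are at most $K$ such items in expectation.

It follows that $\mathbb E[C]\le1+2K\ell$, and Theorem 2.4 gives $\mathbb E[N]\le2+4K\ell$. Since $w/K<2(g+1)\le g^3$ and $n/K\ge g$, we have $\ell\le6\log(n/K)/\log(w/K)$. ∎

## B Lower bounds

We describe classes by their failure sets. The next lemma turns such a description into world models.

**Lemma B.1.** *There is an environment with examples $[n]=\{1,\dots,n\}$ and, for each $F\subseteq[n]$, a program $m_F$ that satisfies $\phi_2$ and has $\mathrm{fail}(m_F)=F$. Any class of these programs with logical dimensionality $K$ has dimension at most $\max(K,2)$ in the sense of [1].*

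*Proof.* Take a corridor with states $0,\dots,n$ and one action. Example $i$ is the step from $i-1$ to $i$. The last step ends the episode with reward $1$, and the others have reward $0$. The program $m_F$ predicts everything correctly, except that it predicts reward $\sum_{i\in F}2^i$ on the steps in $F$. Its final reward is positive, so it satisfies $\phi_2$.

A false transition is fitted by at most one of these programs. In an independent dataset of size at least three, each member is fitted by at least two distinct witnesses. Such a dataset therefore contains only true transitions. ∎

The code of $m_F$ depends only on $F$, so reading a reply reveals nothing beyond its failure set. Whenever we draw a random instance below, the class is drawn before the interaction starts. Averaging then gives a fixed hard instance for each agent.

### B.1 Proof of Theorem 3.1(b) and (c)

For (b), let the buffer be an independent set of size $K$. Every prompt omits one of its examples, and the synthesizer returns the witness for that example.

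For (c), we may assume $w\ge K$ by (b). We may also assume $\varepsilon K>2$, since otherwise the bound is below $1$. Put $n=\lfloor(1-\varepsilon/2)K/p\rfloor$. Then
$$p(n-w)>\varepsilon K/2-1>0,$$
and in particular $n>w\ge K$. Draw a uniform $K$-subset $B\subseteq[n]$, and let
$$\mathcal M=\{m_\varnothing\}\cup\{m_{\{d\}}:d\in B\}.$$
This class has dimension $K$.

On prompt $P$, let $R=[n]\setminus P$. If $|R\cap B|\ge p|R|$, the synthesizer returns $m_{\{d\}}$ for a uniform $d\in R$. Otherwise it returns $m_\varnothing$. For every $B$, this synthesizer is $p$-reliable and always fits the prompt.

Fix $P$. The variable $|R\cap B|$ is hypergeometric with mean $\mu=|R|K/n$. By the choice of $n$,
$$p|R|\le(1-\varepsilon/2)\mu,\qquad \mu\ge p|R|>\varepsilon K/2-1.$$
A hypergeometric variable with mean $\mu$ is at most $(1-\delta)\mu$ with probability at most $e^{-\delta^2\mu/2}$. This is the Chernoff bound, which holds without replacement by [20, Theorem 4]. Consequently,
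$$\Pr\big[|R\cap B|<p|R|\big]\le e^{-\varepsilon^2\mu/8}\le q:=2e^{-\varepsilon^3K/16}.$$

Couple the interaction with one in which the synthesizer always returns $m_{\{d\}}$ for a uniform $d\in R$. In that second interaction the prompts are independent of $B$. The two agree until a prompt satisfies $|R\cap B|<p|R|$, and the agent cannot finish earlier. A union bound gives $\Pr[N\le t]\le tq$ for all $t\geq0$. Hence
$$\mathbb E[N]\ge\int_0^{1/q}(1-tq)\,dt=\frac1{2q}.\qquad∎$$

### B.2 Proof of Theorem 3.2(b) and (c)

For (b), present a sequence $d_1,\dots,d_E$ from Definition 2.2, and let $m_{E+1}\in\mathcal M$ fail nothing. After arrival $i$, each call returns $m_{i+1}$ with probability $p$, and otherwise returns a program that fits nothing. No reply from before that arrival fits the buffer. Each arrival therefore costs at least $1/p$ expected calls.

For (c), let $n=E$, and let the examples arrive in the order $1,\dots,n$. The eluder dimension is at most $n$.

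**The class.** We will choose *active sets* $B_t\subseteq[t]$. For $t\le K$, set $B_t=[t]$. Afterwards, $B_t$ is obtained from $B_{t-1}$ by retiring one element and adding $t$. The failure sets are $\varnothing$ and
$$F_{t,y}=\{y\}\cup\{t+1,\dots,n\},\qquad t\in[n],\ y\in B_t.$$

Let $S$ be independent, and let $z=\max S$. For $x\in S\setminus\{z\}$, the witness $F_{t,y}$ excludes $z$, so $t\ge z>x$. It follows that $x=y\in B_t\cap[z]\subseteq B_z$. Also $z\in B_z$. Thus $S\subseteq B_z$, and the dimension is at most $K$.

**The synthesizer.** Suppose the buffer is $[t]$. If $B_t\subseteq P$, the reply has failure set $\{t+1,\dots,n\}$. This set is $F_{t+1,t+1}$, or is empty when $t=n$. We call such a call *successful*. Otherwise the reply has failure set $F_{t,y}$ for some $y\in B_t\setminus P$.

Every reply fails the next arrival, so every arrival requires a successful call.

Put $j=w-K$ and $L=2j+1$. If $L>K$, then $w\le3j$, and one call per arrival already proves the bound. Assume from now on that $L\le K$.

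**Random retirement.** Divide the arrivals after time $K$ into blocks of length $L$. For a block $s+1,\dots,s+L$, label the elements of $B_s$ by a fresh uniform bijection to $[K]$. Labels at most $L$ are *small*, and the others are *large*. The element with small label $i$ retires at time $s+i$. Outside complete blocks, make all choices by a fixed rule.

Within a block, the synthesizer scans $B_s\setminus P$ in increasing order, uncovering labels as it goes. It stops at the first element with a large label and uses that element as $y$. If there is none, the uncovered labels determine $B_t\setminus P$. The synthesizer then uses the least element of that set, or the call is successful if the set is empty.

Replies depend only on uncovered labels. Each newly uncovered label is therefore uniform among the unused ones. If we uncover the remaining labels at the end of the block, their order of appearance is a uniform permutation of $[K]$.

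**Counting calls.** The successful prompt at time $s+L$ contains all $L$ new examples. It therefore omits at least $K-(w-L)=j+1$ elements of $B_s$. Their labels are all small, and all have been uncovered by the end of that call.

In a uniform permutation, a given large label precedes the $(j+1)$st small label with probability $(j+1)/(L+1)=1/2$. So at least $(K-L)/2$ large labels are uncovered during the block, in expectation. Each call uncovers at most one large label, and the successful calls, of which there are at least $L$, uncover none. The expected number of calls per arrival is thus at least
$$\frac{L+(K-L)/2}{L}=\frac{w+j+1}{4j+2}\ge\frac{w}{4(j+1)}.$$
Complete blocks cover at least $n-2K$ arrivals. ∎

### B.3 Lower bound in Theorem 3.3

This argument needs only $w\ge K$ and $n\ge16w$. Write $H_r=\sum_{i=1}^r1/i$, with $H_0=0$.

**The class.** Form $K$ disjoint groups of $L=\lfloor n/K\rfloor$ examples. Give each group an independent, uniformly random linear order. The failure sets are the upper segments of single groups, including the empty set. An independent set has at most one example per group, so the dimension is at most $K$.

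**The synthesizer.** It maintains an upper segment $U_i$ of each group, initially the whole group. A group is *open* while $U_i\ne\varnothing$.

Given $P$, a *probe* selects an open group minimizing $r=|P\cap U_i|$, breaking ties by index. It replaces $U_i$ by the set $U_i'$ of its elements lying above all of $P\cap U_i$. If $U_i'\neq\varnothing$, the synthesizer returns $m_{U_i'}$. Otherwise the group closes and the synthesizer probes again. As soon as $h=\lceil K/2\rceil$ groups have closed, it returns $m_\varnothing$.

Every reply is good. More than $K/2$ groups are open at each probe, so $r\le2w/K$.

**Progress per probe.** Conditional on the history of the sets $U_i$, the orders within the current sets remain independent and uniform.

List $U_i$ with its $r$ prompted elements first, and count the elements that exceed everything earlier in the list. The expected count is $H_{|U_i|}$. The prompted elements contribute $H_r$. The other counted elements are exactly the successive maxima of the sublist $U_i'$, which contribute $\mathbb E[H_{|U_i'|}]$. Therefore a probe decreases the potential $\sum_iH_{|U_i|}$, in conditional expectation, by
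$$H_r\le\log_2(1+r)\le\lambda:=\log_2(1+2w/K).$$

**Counting calls.** We may assume $\mathbb E[N]<\infty$. Let $X$ count the probes that do not close a group. Each of them ends a call, so $N\ge X$. There are $X+h$ probes in total. Closing $h$ groups decreases the potential by at least $hH_L$, so
$$hH_L\le\lambda\,(\mathbb E[X]+h).$$

Let $Y$ count the groups that close on their first probe. A first probe closes its group with probability $r/L\le4w/n\le1/4$. Hence $\mathbb E[Y]\le(\mathbb E[X]+h)/4$. Every other closed group had an earlier probe counted by $X$, so $h\le X+Y$. These two inequalities give $h\le\frac53\mathbb E[X]$.

Substituting, and using $H_L\ge\ln(n/K)$, we obtain
$$\mathbb E[N]\ge\mathbb E[X]\ge\frac{3hH_L}{8\lambda}\ge\frac{3K\ln(n/K)}{16\log_2(1+2w/K)}.\qquad∎$$

### B.4 Simpler rules

**Uniformly sampled passes.** Let $K\le w\le n$. Take as failure sets $\varnothing$ and the singletons of a fixed $K$-set $B$. The synthesizer returns $m_{\{d\}}$ for some $d\in B\setminus P$ whenever it can, and $m_\varnothing$ otherwise.

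Suppose the first prompt is uniform, and each later prompt contains the failure of an earlier reply together with $w-1$ uniformly sampled examples that this reply fits. Given the past, a prompt contains $B$ with probability at most
$$\prod_{i=1}^{K-1}\frac{w-i}{n-i}\le(w/n)^{K-1}.$$
Hence $\mathbb E[N]\ge(n/w)^{K-1}$.

**Deterministic agents.** Answer each call with $m_F$, where $F$ is the set of examples that have not appeared in any prompt so far. These sets are nested, so together with $\varnothing$ they define a class of dimension at most $1$. Because the agent is deterministic, this class can be fixed in advance. The agent cannot finish until it has shown all $n$ examples, which takes at least $n/w$ calls. ∎
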